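# The optimal error exponent of branching splitting under a cost constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the splitting estimator of a rare event probability has relative error at least $\alpha$, for a given mean cost $C$. The state space is arbitrary, and the chance of crossing each of the $M+1$ levels may depend on the whole past. Under a one-step boundedness assumption, we construct a scheme, depending on the model and on $\alpha$, with a Chernoff bound valid for all $\alpha$ and $C$. Its exponent is explicit in the first two moments of an additive functional of the conditioned path. As $C\to\infty$, this exponent is optimal up to a factor $(1+\omega)^6$, among consistent estimators built on splitting schemes or run under a sure budget. Here $\omega$ is an explicit parameter, required to be at most $1/5$, which is $O(\sqrt{\alpha/M})$ in regular models. The weights that minimize the variance can miss the optimal exponent by an arbitrarily large factor. In one dimension, with transition probabilities at most $1/2$, the constant $1/8$ in the bound of Lagnoux-Renaudie becomes $1/(2+\alpha)$, for every $\alpha>0$.

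**Key words:** splitting method, rare event, cost function, Laplace transform, branching processes, Chernoff bound

**MSC:** 65C05, 60F10, 60J80

## 1 Introduction

### 1.1 General settings

Let $A$ be a rare event of probability $p$, reached through nested events $A=B_{M+1}\subset\dots\subset B_1$. The splitting method duplicates the trajectories that reach a level and lowers their weights accordingly. The total weight $\widehat P$ arriving in $A$ estimates $p$. Given a budget $C$, we ask how small

$$\mathbb P\big(|\widehat P/p-1|\ge\alpha\big)\tag{1}$$

can be made, and how one should split to achieve this.

The closest work is that of Lagnoux-Renaudie [13], which continues [12]. It treats the one-dimensional model, where every trial costs $h$ and crosses the next level with probability $P_0$, whatever its past. One starts $N$ trials and splits each success into $R$ new ones. Let $V$ be the variance of $\widehat P/p$. Proposition 1 of [13] bounds (1), for $\alpha$ below a threshold, by

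$$2\exp\{-\alpha^2/(8V)\}.\tag{2}$$

The best choice for the variance is $R=1/P_0$, which gives $V=h(1-P_0)(M+1)^2/(P_0C)$. Theorems 3.3 and 3.4 of [13] give finer exponents for small $\alpha$, namely $2(\sqrt{1+\alpha}-1)^2/V$ for overestimation and $(1-\sqrt{1-\alpha})^2/V$ for underestimation. Two randomizations of $R$ are also studied there, for the case where $1/P_0$ is not an integer.

Outside this model, the design of splitting has been guided by the second moment; see Melas [15], Glasserman et al. [9], Dean and Dupuis [5], Lagnoux and Lezaud [14], and recently Gupta and Juneja [11]. Webber, Aristoff and Simpson [16] find the smallest asymptotic variance of weighted ensemble estimates of time averages. Exponential inequalities are known for interacting particle estimators [6], and Bréhier [3] computes the rate function of adaptive multilevel splitting in an idealized one-dimensional setting. These exponential results concern prescribed algorithms. Choosing an allocation to maximize a decay rate is familiar in ranking and selection [10]. For splitting, we know of no earlier determination of the best exponent of (1) at a given cost.

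### 1.2 The results

Let $E_n$ be the measurable space of histories up to the entrance in $B_n$, with $E_0=\{x_0\}$. A *trial* from $x\in E_n$, $n\le M$, costs $c(x)>0$. Its outcome $Y$, of law $K(x,\cdot)$, is either a failure $\dagger$ or an extension of $x$ in $E_{n+1}$.

Let $g(x)$ be the probability of reaching $A$ from $x$, so that $g(x_0)=p$, $g=1$ on $E_{M+1}$ and $g(\dagger)=0$. Histories with $g=0$ are counted as failures. Put

$$\rho=\frac{g(Y)}{g(x)},\qquad v(x)=\operatorname{var}_x(\rho),\qquad \beta(x)=\sqrt{\frac{c(x)}{v(x)}},\qquad a(x)=\sqrt{c(x)v(x)}.$$

Note that $\mathbb E_x\rho=1$. We make one assumption.

**(H)** *There is $\kappa<\infty$ such that, for every $x$, we have $v(x)>0$ and $\beta(x)\rho\le\kappa$ almost surely.*

It implies $\beta\le\kappa$ and $a\le\kappa$.

Let $\mathbb Q$ be the law of the path $(X_n)$ conditioned on $A$. Its transition kernel is $\rho K$. Define

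$$T=\sum_{n=0}^M a(X_n),\qquad \mu_1=\mathbb E_{\mathbb Q}T,\qquad\mu_2=\mathbb E_{\mathbb Q}T^2 .$$

Given $\alpha>0$, let $s>0$ solve $\mathbb E_{\mathbb Q}(1+sT)^2=1+\alpha$, that is,

$$s=\frac{\alpha}{\mu_1+\sqrt{\mu_1^2+\alpha\mu_2}} .\tag{3}$$

Finally set

$$\nu=\mu_1+s\mu_2,\qquad\omega=\sqrt{s\kappa},\qquad H(x)=1+s\,\mathbb E_{\mathbb Q}[T\mid X_n=x]\quad(x\in E_n).$$

Call a model *regular* if $\rho$ is bounded, the costs lie between two positive constants, and the success probabilities are bounded away from $1$, with bounds independent of $M$. Then (H) holds and $\omega^2\le\alpha\kappa/(2\mu_1)=O(\alpha/M)$.

A *splitting scheme* is given by a positive function $w$ of the history. It starts with one particle of weight $1$ at $x_0$. A particle of weight $u$ at $x$ launches a random number $R$ of independent trials, whose conditional mean given the past is $r=u/w(x)$. Each success becomes a particle of weight $w(x)$. The numbers $R$ of different particles may be dependent. The estimator $\widehat P$ is the total weight at level $M+1$.

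**Theorem 1.** *Assume (H), and let $\alpha>0$ and $C>0$. The scheme with weights*

$$w(x)=\frac{p\,\nu}{C}\,\frac{\beta(x)}{g(x)H(x)}\tag{4}$$

*and the balanced rounding of Section 3.1 is unbiased, has mean cost $C$, and satisfies*

$$\mathbb P\big(|\widehat P/p-1|\ge\alpha\big)\le2\exp\Big\{-\frac{s^2\,\big(2C-(M+1)\kappa^2\big)}{(1+\omega)^3}\Big\}.$$

The leading exponent per unit cost is $2s^2$, which is at least $\alpha^2/(2(\mu_1^2+\alpha\mu_2))$. In (4), the factor $\beta/g$ is the classical variance-minimizing rule (compare [15, 16]). The new factor is the martingale $H$, which gives more trials to the paths of large total difficulty $T$.

For the converse, consider a family of estimators $(\widehat P_C)$ computed from trials. We call it *admissible* if two conditions hold.

1. It is consistent. For every kernel $K'=\ell K$ with $\log\ell$ bounded, $\widehat P_C$ converges in probability, as $C\to\infty$, to the probability of $A$ under $K'$.
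2. The trials are produced in one of the following ways:
   - **(a)** by independent runs of splitting schemes, whose weight functions may be drawn at random beforehand, with total mean cost at most $C$ under $K$;
   - **(b)** by any sequential rule whose total cost is surely at most $C$.

Class (a) contains the three algorithms of [13]. Class (b) contains interacting and adaptive algorithms with a fixed budget. The estimator need not be linear, and its design may use knowledge of $K$. Let $I(\alpha)$ be the supremum, over admissible families, of

$$\limsup_{C\to\infty}\,-\frac1C\log\mathbb P\big(|\widehat P_C/p-1|\ge\alpha\big).$$

**Theorem 2.** *Assume (H) and $\omega\le1/5$. Every admissible family satisfies*

$$\liminf_{C\to\infty}\frac1C\log\mathbb P\big(\widehat P_C\ge(1+\alpha)p\big)\ge-2s^2(1+\omega)^3 .$$

*Moreover,*

$$\frac{2s^2}{(1+\omega)^3}\le I(\alpha)\le 2s^2(1+\omega)^3 .$$

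Thus $I(\alpha)\sim2s^2$ as $\alpha\to0$. In regular models this also holds for fixed $\alpha$ as $M\to\infty$.

In one dimension the factor $(1+\omega)^{-3}$ of Theorem 1 can be removed.

**Proposition 3.** *Suppose that every trial from level $n$ succeeds with probability $P_{n+1}\le1/2$, and that the weights $w_n$ depend only on the level. Put*

$$z_n=\frac{w_n}{P_1\cdots P_n},\qquad V=\sum_{n=0}^Mz_n\frac{1-P_{n+1}}{P_{n+1}} .$$

*With balanced rounding, for every $\alpha>0$,*

$$\mathbb P\big(|\widehat P/p-1|\ge\alpha\big)\le2\exp\Big\{-\big(\sqrt{1+\alpha}-1\big)^2\Big(\frac2V-\frac1{V^2}\sum_{n=0}^Mz_n^2\Big)\Big\}.$$

*The last sum may be omitted if no rounding is needed.*

For the algorithm of [13] with integer $R$, critical or not, $V$ is the variance appearing in (2). Since $2(\sqrt{1+\alpha}-1)^2\ge\alpha^2/(2+\alpha)$, the constant $1/8$ becomes $1/(2+\alpha)$, with no restriction on $\alpha$.

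For any $P_0\le1/2$, take $w_n=P_0^n/N$ with $N=C/((M+1)h)$. Then

$$\mathbb P\big(|\widehat P/p-1|\ge\alpha\big)\le2\exp\Big\{-\big(\sqrt{1+\alpha}-1\big)^2\,\frac{(2N-1)P_0}{(1-P_0)(M+1)}\Big\}.\tag{5}$$

So a non-integer value of $1/P_0$ costs at most half an initial particle in the bound. The exponent in (5) is $2s^2$ per unit cost as $C\to\infty$, and Theorem 2 applies with $\omega^2=(\sqrt{1+\alpha}-1)/((M+1)(1-P_0))$.

Like the choice $R=1/P_0$, the weights (4) depend on the model. Our last result needs them only up to a bounded factor, and uses no interaction between particles. A tilde denotes a quantity computed with $v+1$ in place of $v$.

**Proposition 4.** *Assume (H). Suppose that $wg\tilde H/\tilde\beta$ takes its values in $[\lambda,\Lambda\lambda]$ for some $\lambda>0$ and $\Lambda\ge1$. Round each $r$ independently to $\lfloor r\rfloor$ or $\lceil r\rceil$, and let $C$ be the mean cost. Then*

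$$\mathbb P\big(|\widehat P/p-1|\ge\alpha\big)\le2\exp\Big\{-\frac{2\tilde s^2C}{\Lambda(1+\omega)^3}\Big\}.$$

*If all success probabilities are at most $\bar P<1$, then $\tilde s^2\ge(1-\bar P)s^2$.*

Section 2 collects the basic tools. Section 3 proves Theorem 1 and Proposition 3, Section 4 proves Proposition 4, and Section 5 proves Theorem 2. Section 6 gives two illustrations, one of which shows that minimizing the variance can be far from optimal. Section 7 concludes.

## 2 Settings of the branching splitting model

Write $W=\widehat P/p$ and $z=wg/p$. Thus $z(x)$ is the mean contribution to $W$ of one trial from $x$.

Let $\gamma_n(dx)$ be the probability that an unsplit path reaches level $n$ with history in $dx$. The law of $X_n$ under $\mathbb Q$ is $g\gamma_n/p$. By induction on $n$, the mean total weight of the particles in $dx$ is $\gamma_n(dx)$. Hence $\widehat P$ is unbiased and, for $F\ge0$,

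$$\mathbb E\sum_{\text{trials}}F(x)=\sum_{n=0}^M\int\frac{F}{w}\,d\gamma_n=\mathbb E_{\mathbb Q}\sum_{n=0}^M\frac{F(X_n)}{z(X_n)},\tag{6}$$

where $x$ is the starting point of the trial. Taking $F=c$ gives the mean cost. Unbiasedness and the first equality in (6) hold under any kernel, with the corresponding measures $\gamma_n$.

Each trial contributes $z^2v$ to the variance of $W$. Apart from the randomness of the numbers $R$, this variance is therefore $\mathbb E_{\mathbb Q}\sum_n(zv)(X_n)$. By Cauchy–Schwarz, its minimum at cost $C$ is $\mu_1^2/C$, attained by

$$z=\mu_1\beta/C.\tag{7}$$

The next lemma replaces the iteration of a single generating function. The index $i$ runs over the particles of one level, with histories $x_i$. By convention, $\rho f(Y)=0$ on failure.

**Lemma 2.1.** *Let $\theta\in\mathbb R$, and let $f$ be a bounded function of the history, equal to $1$ on $E_{M+1}$. Suppose that for all $x$ of level at most $M$,*

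$$\log\mathbb E_x\,e^{\theta z(x)\rho f(Y)}\le\theta z(x)f(x).\tag{8}$$

*Suppose also that, at each level $n$,*

$$\mathbb E\Big[\exp\Big\{\theta\sum_i(R_i-r_i)z(x_i)f(x_i)\Big\}\,\Big|\,\text{past}\Big]\le e^{\delta_n}$$

*for a constant $\delta_n$. Then $\log\mathbb Ee^{\theta W}\le\theta f(x_0)+\sum_{n=0}^M\delta_n$.*

**Proof.** Let $u_i$ be the weights at level $n$, and put $S_n=\sum_iu_ig(x_i)f(x_i)/p$. Then $S_0=f(x_0)$ and $S_{M+1}=W$. For $n\le M$ we have $S_n=\sum_ir_iz(x_i)f(x_i)$.

A trial from $x$ adds $z(x)\rho f(Y)$ to $S_{n+1}$. Given the past and the $R_i$, the trials are independent. So (8) bounds the conditional mean of $e^{\theta S_{n+1}}$ by $\exp\{\theta\sum_iR_iz(x_i)f(x_i)\}$. Averaging over the $R_i$ gives $\mathbb Ee^{\theta S_{n+1}}\le e^{\delta_n}\mathbb Ee^{\theta S_n}$. $\square$

To make $\delta_n$ small we use the cube method of Deville and Tillé [7]. Dependent rounding has been used for resampling in [8].

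**Lemma 2.2 (balanced rounding).** *Let $r\in[0,\infty)^d$ and $\xi^+,\xi^-\in[0,b]^d$. There are random integers $R_i\in\{\lfloor r_i\rfloor,\lceil r_i\rceil\}$ with $\mathbb ER_i=r_i$ such that, for both signs,*

$$\mathbb E\exp\Big\{\pm\sum_i(R_i-r_i)\xi_i^\pm\Big\}\le e^{b^2/4}.$$

**Proof.** Suppose that at least three coordinates of $r$ are not integers. Choose a nonzero vector $e$, supported on three of them and orthogonal to $\xi^+$ and $\xi^-$. Move along $e$ or $-e$ until one more coordinate becomes an integer, choosing the direction so that the mean displacement is zero. This preserves both scalar products.

After at most $d$ moves, at most two coordinates are not integers. Round them independently and without bias. Given the moves, each sum in the statement consists of at most two independent centered terms, each lying in an interval of length at most $b$. By Hoeffding's lemma, each term contributes a factor at most $e^{b^2/8}$. $\square$

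## 3 First model: balanced rounding

### 3.1 The model

The weights (4) correspond to $z=\nu\beta/(CH)$. We have $c/\beta=a$, and $H(X_n)$ is the conditional mean of $1+sT$. So (6) gives the mean cost

$$\frac C\nu\,\mathbb E_{\mathbb Q}\sum_na(X_n)H(X_n)=\frac C\nu\,\mathbb E_{\mathbb Q}[T(1+sT)]=C .$$

Put

$$\eta=\frac\omega{1+\omega},\qquad\tau=(1-\eta)^3=(1+\omega)^{-3},\qquad\theta=\frac{2\tau sC}{\nu},\qquad\varphi=\theta z=\frac{2\tau s\beta}H .$$

For $x\in E_n$, let $J(x)=1+s\sum_{k<n}a(x_k)$, where $x_k$ is the restriction of $x$ to level $k$. Then $1\le J\le H$, and $J=H$ on $E_{M+1}$.

Homographic bounds for generating functions go back to Agresti [1] and are the main tool of [13]. Here we use homographic functions of the martingale $H$:

$$f^+=\frac H{\eta H+(1-\eta)J},\qquad f^-=\frac JH .$$

Both equal $1$ on $E_{M+1}$, and

$$0<f^-\le1\le f^+\le\min(H,1/\eta).$$

At each level, the numbers $r_i$ are rounded by Lemma 2.2 with $\xi_i^\pm=\varphi(x_i)f^\pm(x_i)$. These are at most $2\tau s\kappa$, so the second hypothesis of Lemma 2.1 holds for $(\pm\theta,f^\pm)$ with

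$$\delta_n=\tau^2s^2\kappa^2.\tag{9}$$

### 3.2 The Laplace transform of $W$

Fix $x$ of level at most $M$. Write $H,a,v,\varphi$ for the values at $x$, and put $j=J(x)+sa$. Every extension $Y$ of $x$ has $J(Y)=j$. Moreover $H(Y)\ge j$ and $\mathbb E_{\mathbb Q}[H(Y)\mid x]=H$.

Let $F^\pm$ be the value that $f^\pm(Y)$ takes when $H(Y)$ is replaced by its mean:

$$F^+=\frac H{\eta H+(1-\eta)j},\qquad F^-=\frac jH .$$

Put $\Delta^\pm=\mathbb E_{\mathbb Q}[(f^\pm(Y)-F^\pm)^2\mid x]$.

**Lemma 3.1.** *For both signs,*

$$\pm\big(f^\pm(x)-\mathbb E_{\mathbb Q}[f^\pm(Y)\mid x]\big)\ge(1-\eta)\frac{sa}H(F^\pm)^2+\eta\Delta^\pm .$$

**Proof.** For $y,y'\ge j$,

$$\frac j{y'}-\frac jy+\frac{j(y'-y)}{y^2}=\frac{y'}j\Big(\frac j{y'}-\frac jy\Big)^2\ge\Big(\frac j{y'}-\frac jy\Big)^2.\tag{10}$$

Take $y'=H(Y)$ and $y=H$, and average under $\mathbb Q$. This gives $\mathbb E_{\mathbb Q}[f^-(Y)\mid x]\ge F^-+\Delta^-$. Since $F^--f^-(x)=sa/H$ and $F^-\le1$, the claim for $f^-$ follows.

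Next take $y'=\eta H(Y)+(1-\eta)j$, and let $y$ be its mean. Then

$$f^+(Y)=\frac1\eta-\frac{1-\eta}\eta\,\frac j{y'},$$

and $F^+$ is the same expression with $y$ in place of $y'$. So (10) gives $\mathbb E_{\mathbb Q}[f^+(Y)\mid x]\le F^+-\frac\eta{1-\eta}\Delta^+$. Finally, $1/F^+-1/f^+(x)=(1-\eta)sa/H$, whence

$$f^+(x)-F^+=(1-\eta)\frac{sa}Hf^+(x)F^+\ge(1-\eta)\frac{sa}H(F^+)^2.\qquad\square$$

The gain $\eta\Delta^\pm$ will absorb the fluctuations of $H$. For this reason we need no assumption on its jumps.

**Lemma 3.2.** *Inequality (8) holds for $(\theta,f^+)$ and for $(-\theta,f^-)$.*

**Proof.** Fix a sign, drop it from $f,F,\Delta$, and put $Z=\varphi\rho f(Y)$. By (H) and $\omega=\eta/(1-\eta)$,

$$\varphi\rho\le2\tau\omega^2=2(1-\eta)\eta^2 .$$

Hence $0\le Z\le2\eta$. We use the elementary bound

$$e^y\le1+y+\frac{y^2}{2(1-2\eta/3)}\le1+y+\frac{y^2}{2(1-\eta)}\qquad(y\le2\eta).\tag{11}$$

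Applied to $\pm(Z-\mathbb E_xZ)$, it gives

$$\log\mathbb E_xe^{\pm Z}\le\pm\varphi\,\mathbb E_{\mathbb Q}[f(Y)\mid x]+\frac{\operatorname{var}_xZ}{2(1-\eta)} .$$

Now write

$$Z-\varphi F=\varphi(\rho-1)F+\varphi\rho\,(f(Y)-F),$$

and use $(y+y')^2\le y^2/(1-\eta)+y'^2/\eta$. In the second term, one factor $\rho$ changes the measure to $\mathbb Q$, and the other is controlled by the bound on $\varphi\rho$. We obtain

$$\operatorname{var}_xZ\le\frac{\varphi^2vF^2}{1-\eta}+2(1-\eta)\eta\,\varphi\Delta .$$

Since $\varphi v=2(1-\eta)^3sa/H$,

$$\frac{\operatorname{var}_xZ}{2(1-\eta)}\le\varphi\Big[(1-\eta)\frac{sa}HF^2+\eta\Delta\Big].\tag{12}$$

Lemma 3.1 now yields $\log\mathbb E_xe^{\pm Z}\le\pm\varphi f(x)$, which is (8). $\square$

### 3.3 Confidence interval

**Proof of Theorem 1.** At the root, $J=1$ and $H=1+s\mu_1$. So $f^+(x_0)\le1+s\mu_1$ and $f^-(x_0)\ge1-s\mu_1$. Lemmas 2.1 and 3.2, together with (9), give

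$$\log\mathbb Ee^{\pm\theta(W-1)}\le\theta s\mu_1+(M+1)\tau^2s^2\kappa^2.\tag{13}$$

By the definition of $s$, we have $\alpha-s\mu_1=s\nu$. Hence $\theta(\alpha-s\mu_1)=2\tau s^2C$. By Markov's inequality, each of the two tails is at most

$$\exp\{-2\tau s^2C+(M+1)\tau^2s^2\kappa^2\}.$$

Since $\tau\le1$, the theorem follows. $\square$

### 3.4 The one-dimensional case

**Proof of Proposition 3.** Here $z=z_n$ on $E_n$, and $v_n=(1-P_{n+1})/P_{n+1}$. In this proof only, put

$$H=\sqrt{1+\alpha},\qquad s=\frac{H-1}V,\qquad J_n=1+s\sum_{k<n}z_kv_k,\qquad\theta=\frac{2s}H,$$

and take $f_n^+=H/J_n$ and $f_n^-=J_n/H$. Note that $J_{M+1}=H$. Fix a level $n$ and write $P=P_{n+1}$.

*Upper tail.* Let $\psi(u)=\log(1-P+Pe^u)$ for $u>0$. We use the homographic bound of [13, Lemma 3.1], whose proof we include.

The function $\chi(u)=1/u-1/(e^u-1)$ decreases on $(0,\infty)$ from the value $1/2$. From $e^\psi-1=P(e^u-1)$ and $\psi\le u$, we get

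$$\frac1{\psi(u)}=\frac1{Pu}-\frac{\chi(u)}P+\chi(\psi(u))\ge\frac1{Pu}-\frac{v_n}2 .$$

Take $u=\theta z_nf^+_{n+1}/P=2sz_n/(PJ_{n+1})$. The right side then equals $J_n/(2sz_n)=1/(\theta z_nf_n^+)$. This is (8) for $(\theta,f^+)$.

*Lower tail.* Since $P\le1/2$, a negative exponential tilt decreases the variance of a Bernoulli($P$) variable. So $\log\mathbb Ee^{-t\rho}\le-t+t^2v_n/2$ for $t\ge0$. Take $t=\theta z_nf^-_{n+1}\le\theta z_n$. The right side is at most

$$-\theta z_n\big(f^-_{n+1}-sz_nv_n/H\big)=-\theta z_nf_n^- .$$

This is (8) for $(-\theta,f^-)$.

*Conclusion.* Apply Lemma 2.2 with $\xi^\pm_i=\theta z_nf_n^\pm\le2sz_n$. These vectors are constant, so the rounding simply balances the total number of trials. We get $\delta_n=s^2z_n^2$, and $\delta_n=0$ if nothing is rounded.

As before, $f_0^+=1+sV$ and $f_0^-\ge1-sV$. Also $\theta(\alpha-sV)=2s^2V$. Each tail is therefore at most $\exp\{-2s^2V+s^2\sum_nz_n^2\}$, as claimed. $\square$

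To obtain (5), put $z_n=1/N$ and use $v_n\ge1$.

## 4 Second model: independent rounding and approximate weights

**Proof of Proposition 4.** We have $\tilde\beta\le\beta$, so the same $\kappa$ can be used. Also $\tilde T\ge T$, so $\tilde s\le s$ and $\tilde\omega\le\omega$.

If the success probabilities are at most $\bar P$, Cauchy–Schwarz gives $1\le\bar P\,\mathbb E_x\rho^2$. Equivalently, $v\ge(1-\bar P)(v+1)$. Hence $\tilde T\le T/\sqrt{1-\bar P}$ and $\tilde s\ge s\sqrt{1-\bar P}$.

We now repeat Sections 3.1–3.3 with the tilde quantities, and drop the tildes. Choose $C_0$ so that $z^*=\nu\beta/(C_0H)$ satisfies $z^*/\Lambda\le z\le z^*$. By (6), $C\le\Lambda C_0$. Put $\theta=2\tau sC_0/\nu$ and $\varphi=\theta z^*$.

Lemma 3.1 is unchanged. In the proof of Lemma 3.2, write instead $Z=\varphi\rho F+\varphi\rho(f(Y)-F)$. We now have $\varphi\,\mathbb E_x\rho^2=2\tau sa/H$, so (12) holds with $\mathbb E_xZ^2$ in place of $\operatorname{var}_xZ$. Applying (11) to $\pm Z$ gives

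$$\mathbb E_xe^{\pm t\rho f^\pm(Y)}-1\le\pm tf^\pm(x)\tag{14}$$

for $t=\varphi(x)$. The left side of (14) is convex in $t$ and vanishes at $0$. So (14) also holds for $t=\theta z(x)\le\varphi(x)$.

Each $R_i$ is a sum of independent Bernoulli variables of total mean $r_i$. Hence $\mathbb Ey^{R_i}\le e^{r_i(y-1)}$ for $y\ge0$. With $S_n$ as in Lemma 2.1, independence and (14) give

$$\mathbb E[e^{\pm\theta S_{n+1}}\mid\text{past}]\le e^{\pm\theta S_n}.$$

Thus (13) holds without its last term. Each tail is at most $e^{-2\tau s^2C_0}$, and $C_0\ge C/\Lambda$. $\square$

## 5 Optimality of the exponent

We follow Bahadur's change of measure argument [2]. The work lies in constructing a kernel that raises $p$ by the factor $1+\alpha$ and is hard to detect, wherever the budget is spent. Throughout this section $\omega\le1/5$.

### 5.1 The perturbed kernel

Put $\sigma=(1+\omega)s$ and $k=2\sigma\kappa=2\omega^2(1+\omega)$. Then $k\le0.48\,\omega\le\log(1+\omega)$, so

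$$e^k\le1+\omega,\qquad ke^k/2\le0.3\,\omega.\tag{15}$$

Let $\psi_x(t)=\log\mathbb E_xe^{t\rho}$. Starting from $L(x_0)=1$, define recursively

$$y(x)=\max\big(1,\sqrt{L(x)}\big),\qquad t(x)=\frac{2\sigma\beta(x)}{y(x)},$$

$$\ell(x,Y)=e^{t(x)\rho-\psi_x(t(x))},\qquad L(Y)=L(x)\,\ell(x,Y).$$

Set $K'=\ell K$, failures included. By (H), $0\le t\rho\le k$ and $t\le k$. In particular $|\log\ell|\le k$.

Under $K'$ the measure $\gamma_n$ becomes $L\gamma_n$, and the probability of $A$ becomes $p'=p\,\mathbb E_{\mathbb Q}L(X_{M+1})$. Let $D(x)$ be the relative entropy of $K'(x,\cdot)$ with respect to $K(x,\cdot)$.

**Lemma 5.1.** *For every $x$, $\ \max(1,L(x))\,D(x)\le2s^2(1+\omega)^3c(x)$.*

**Proof.** For $0\le u\le t$, the quantity $\psi_x''(u)$ is the variance of $\rho$ under the tilted law. Hence

$$\psi_x''(u)\le\frac{\mathbb E_x[(\rho-1)^2e^{u\rho}]}{\mathbb E_xe^{u\rho}}\le e^kv.\tag{16}$$

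It follows that

$$D=t\psi_x'(t)-\psi_x(t)=\int_0^tu\,\psi_x''(u)\,du\le\frac{e^kt^2v}2=\frac{2\sigma^2e^kc}{y^2}.$$

Now use (15). $\square$

**Lemma 5.2.** *We have $p'>(1+\alpha)p$.*

**Proof.** Let $\Psi(l)=\sqrt l$ for $l\ge1$, and $\Psi(l)=1+\frac12\log l$ for $l\le1$. Then $\Psi(l)\le\sqrt l$. The function $u\mapsto\Psi(e^u)$ is convex, with derivative $\frac12\max(1,e^{u/2})$.

By (16), $\psi_x(t)\le t+e^kt^2v/2$. Using $yt/2=\sigma\beta$, $\beta v=a$, $t\le k$ and (15), we get

$$\Psi(L(Y))-\Psi(L(x))\ge\frac y2\log\ell\ge\sigma\beta(\rho-1)-0.3\,\omega\sigma a.\tag{17}$$

Under $\mathbb Q$, given $x$, the variable $\beta(\rho-1)$ has mean $\beta\,\mathbb E_x[\rho(\rho-1)]=a$. Its second moment is $\beta^2\mathbb E_x[\rho(\rho-1)^2]\le\kappa a$. Its sum along the path is therefore $T+\Xi$, where $\Xi$ is a sum of martingale differences with

$$\mathbb E_{\mathbb Q}\Xi=0,\qquad\mathbb E_{\mathbb Q}\Xi^2\le\kappa\mu_1 .$$

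Write $L=L(X_{M+1})$. Summing (17) gives

$$\sqrt L\ge1+\sigma(1-0.3\,\omega)T+\sigma\Xi .$$

Let $U=1+sT$, so that $\mathbb E_{\mathbb Q}U^2=1+\alpha$ and $\mathbb E_{\mathbb Q}[UT]=\nu$. By Cauchy–Schwarz,

$$|\mathbb E_{\mathbb Q}[U\Xi]|=s\,|\mathbb E_{\mathbb Q}[T\Xi]|\le s\sqrt{\kappa\mu_1\mu_2}=\omega\sqrt{\mu_1\cdot s\mu_2}\le\omega\nu/2 .$$

Since $L-U^2\ge2U(\sqrt L-U)$, we conclude that

$$\mathbb E_{\mathbb Q}L-(1+\alpha)\ge2\nu\big[\sigma(1-0.8\,\omega)-s\big]=2\nu s\,\omega\,(0.2-0.8\,\omega)>0.\qquad\square$$

### 5.2 Proof of Theorem 2

Let $\mathbb P$ and $\mathbb P'$ be the laws of the whole simulation under $K$ and $K'$. The rules choosing the trials are the same in both cases. By the chain rule, the relative entropy of $\mathbb P'$ with respect to $\mathbb P$ is

$$\mathcal E=\mathbb E'\sum_{\text{trials}}D(x).$$

Put $\epsilon=2s^2(1+\omega)^3$. We claim that $\mathcal E\le\epsilon C$.

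In case (b), this follows from $D\le\epsilon c$. In case (a), condition on the weight functions and apply (6) under $K'$. Each run contributes

$$\sum_n\int\frac{LD}w\,d\gamma_n\le\epsilon\sum_n\int\frac cw\,d\gamma_n,$$

which is $\epsilon$ times its mean cost under $K$. Summing over the runs and averaging over the weights proves the claim.

Let $G=\{\widehat P_C\ge(1+\alpha)p\}$. By consistency and Lemma 5.2, $\mathbb P'(G)\to1$. The data processing inequality gives

$$\epsilon C\ge\mathcal E\ge\mathbb P'(G)\log\frac1{\mathbb P(G)}-\log2 .$$

This proves the first assertion and the upper bound on $I(\alpha)$.

For the lower bound, fix $C_0$ and average $\lfloor C/C_0\rfloor$ independent runs of the scheme of Theorem 1 with budget $C_0$. Each run is unbiased under every kernel, so this family is admissible by the law of large numbers. The Laplace bounds (13) multiply over the runs. Hence

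$$I(\alpha)\ge\frac{s^2}{(1+\omega)^3}\Big(2-\frac{(M+1)\kappa^2}{C_0}\Big).$$

Let $C_0\to\infty$. This part does not require $\omega\le1/5$. $\square$

**Remark 5.** In case (a), the proof of the first assertion remains valid if $c$ vanishes on some histories, provided that $\mu_1>0$. On those histories $t=0$, and the kernel is not perturbed.

## 6 Illustrations

### 6.1 A numerical comparison in one dimension

Take $P_0=0.2$, $M+1=15$, $h=1$ and $C=9\cdot10^7$. Then $p\approx3.3\cdot10^{-11}$ and $V=10^{-5}$. The table gives the value of $\alpha$ at which each bound equals $0.05$.

| Bound | $\alpha$ |
|---|---|
| [13, Proposition 1] | 0.0172 |
| [13, Theorem 3.4] | 0.0110 |
| Proposition 3 | 0.0086 |

For the last value, $\omega\approx0.019$. By Theorem 2, no admissible family has an asymptotic exponent more than $6\%$ above that of Proposition 3.

### 6.2 Minimizing the variance can be far from optimal

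Fix $d\ge2$ and $0<\alpha\le1$. Let every trial succeed with probability $P_0\in(0,1)$, and put $v=(1-P_0)/P_0$. At level $1$ a history is marked *slow* with probability $d^{-2}$, and its extensions inherit the mark. Trials from slow histories cost $d^2$, and all others cost $1$.

**Proposition 6.** *For $M$ large enough, $I(\alpha)\ge\alpha^2/(8M^2v)$. On the other hand, a consistent estimator computed from a scheme with the variance-minimizing weights (7) has exponent at most $3\alpha/(dM^2v)$, whatever the rounding.*

The ratio of the two exponents is at least $\alpha d/24$, which is unbounded in $d$.

**Proof.** Assumption (H) holds with $\kappa=d/(P_0\sqrt v)$. We have $T=(1+dM)\sqrt v$ with $\mathbb Q$-probability $d^{-2}$, and $T=(M+1)\sqrt v$ otherwise. As $M\to\infty$,

$$\frac{\mu_1}{M\sqrt v}\to1+\frac1d-\frac1{d^2}\le\frac54,\qquad\frac{\mu_2}{M^2v}\to2-\frac1{d^2},\qquad\omega\to0 .$$

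The first claim follows from Theorem 2 and $2s^2\ge\alpha^2/(2(\mu_1^2+\alpha\mu_2))$.

For the second claim, use Remark 5 with the cost $\bar c$ that equals $c$ on slow histories and vanishes elsewhere. Put $T_*=dM\sqrt v$. For this cost, $\bar\mu_2=T_*^2/d^2$. So $\bar s^2\le\alpha d^2/T_*^2$, and $\bar\omega\to0$.

By (6), the scheme (7) has mean $\bar c$-cost $CT_*/(d^2\mu_1)$. Its exponent per unit of $C$ is therefore at most

$$2\bar s^2(1+\bar\omega)^3\frac{T_*}{d^2\mu_1}\le\frac{2\alpha(1+\bar\omega)^3}{\mu_1T_*}\le\frac{2\alpha(1+\bar\omega)^3}{dM^2v}.\qquad\square$$

## 7 Conclusion

Under (H), the smallest variance at cost $C$ depends only on the mean of $T$. The best error exponent depends also on its second moment, and equals $2s^2$ up to factors $(1+\omega)^{\pm3}$ when $\omega\le1/5$. To reach it, one multiplies the variance-minimizing number of trials by the martingale $H$, up to normalization. In one dimension $H$ is constant, so the critical scheme of [12, 13] is nearly optimal for confidence as well, once its splitting numbers are rounded jointly.

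The results have the following limits.

- The optimal weights depend on the model. Proposition 4 tolerates bounded errors in them, but we do not study how to learn them.
- Theorem 1 concerns the mean cost, as in [13]. We do not claim that its exponent can be attained under a sure budget.
- Theorem 2 is asymptotic in $C$ and concerns consistent estimators. It does not cover estimators that keep a deliberate bias tuned to $\alpha$, such as Catoni's [4] at a fixed accuracy.
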